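# BOX COMPLEXITY OF μ-UPPER BOUND PRUNING IN ROBUST STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the boxes which branch and bound with μ-upper bounds needs to certify, up to a tolerance $\epsilon$, the minimum stability degree of a system with $n$ states and $m$ real uncertain parameters. For $n\ge 9$, the small gain test of Ravanbod, Noll and Apkarian needs $\Theta(\epsilon^{-mn})$ boxes in the worst case, and their constant scaling and LMI tests need $\Theta(\epsilon^{-m(n-1)})$. With their frequency sweep these tests still need $\epsilon^{-m(n-4)}$ boxes, up to logarithms. We construct a frequency-dependent scaling in closed form for which $O(\epsilon^{-mn/2})$ boxes suffice when $n\ge4$. For $n\ge6$ and $m\ge2$ this is optimal: on an explicit affine system, no choice of $(D,G)$-scalings and branching rule succeeds with fewer than $\epsilon^{-mn/2}$ boxes. The upper estimates assume an $\epsilon/2$-optimal incumbent.

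**Keywords.** Branch and bound · minimum stability degree · structured singular value · frequency-dependent scaling · worst-case complexity

## 1. Introduction

Local optimization often finds the worst parameter value of an uncertain linear system quickly. Proving that no worse value exists is much more expensive. The usual procedure is to subdivide the parameter range until a conservative stability test succeeds on every piece.

For the minimum stability degree this was done by Balakrishnan *et al.* [1] with the small gain test. Ravanbod, Noll and Apkarian [11] added a fast local solver, the $(D,G)$-scalings of Fan *et al.* [4], and the frequency-affine scalings of Graham *et al.* [5]. They also introduced a *frequency sweep*, in which a box inherits the frequency bands certified for its ancestors. They prove finite termination without a rate, and name the speed of pruning as a main remaining issue.

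Here we determine how far better scalings and frequency information can improve this method. Say that a test has exponent $\nu$ if its worst-case number of boxes is $\Theta(\epsilon^{-m\nu})$, where $n$ and $m$ are fixed and the incumbent is $\epsilon/2$-optimal. Table 1 collects the results.

| Pruning test | Exponent | Range |
|---|---|---|
| Small gain, with or without sweep | $n$ | $n\ge4$ |
| Constant $(D,G)$-scalings | $n-1$ | $n\ge4$ |
| Two-band LMI test of [11] | $n-1$ | $n\ge9$ |
| Best scalings of degree $d$ on $K$ bands | $n-1-\lfloor d/2\rfloor$ | $n\ge4$, $n>2K(d+1)$ |
| LMI test with sweep | at least $n-4$, up to logarithms | $n\ge9$ |
| Best unrestricted $(D,G)$-scalings | $n/2$ | $n\ge6$, $m\ge2$ |

TABLE 1. Worst-case exponents.

Thus the refinements in [11] lower the exponent by a bounded amount, while full use of frequency dependence halves it, and can do no more. The optimal exponent is attained without solving any LMI. All lower bounds are proved on fixed affine systems with integer data.

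Branch and bound for $\mu$ was studied computationally by Newlin and Young [9], and a further finite termination result is due to Chen and Zhou [2]. The closest quantitative work we know is by Oishi [10], who bounds the error of a different, region-dividing relaxation of robust semidefinite programs in terms of the mesh. We know of no earlier sharp counts for $(D,G)$-scalings.

Several of our tools are classical. Counting boxes by volume is standard in the analysis of the cluster effect [3]. That $(D,G)$-scalings also certify non-commuting self-adjoint perturbations is known from Meinsma *et al.* [7, 8]. Our examples come from non-triangularizable spaces of nilpotent matrices, see [6]. Lemma 3(iii) is a Bernstein–Walsh argument.

Section 2 defines the tests, and section 3 contains the basic estimates. Scalings of bounded degree are treated in section 4, the sweep in section 5, and unrestricted scalings in section 6.

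## 2. Problem setting

**2.1. Plants and boxes.** A *plant* consists of real matrices $A,B,C,D$, with $A$ of size $n\times n$, and a structure $\Delta_\delta=\operatorname{diag}[\delta_1I_{r_1},\dots,\delta_mI_{r_m}]$ such that $I-D\Delta_\delta$ is invertible on $[-1,1]^m$. With $\alpha$ denoting the spectral abscissa, put

$$A(\delta)=A+B\Delta_\delta(I-D\Delta_\delta)^{-1}C,\qquad \alpha^*=\max_{\delta\in[-1,1]^m}\alpha(A(\delta)).\tag{1}$$

The minimum stability degree is $-\alpha^*$. Algorithm 1 of [11] keeps the largest value $\underline\alpha$ of $\alpha(A(\delta))$ found so far, the incumbent value. It prunes a box when a test proves that $\alpha(A(\delta))$ does not exceed the *level* $\theta=\underline\alpha+\epsilon$ there. Otherwise it bisects a longest edge.

Consider a box $\mathbf\Delta=\prod_i[c_i-h_i,c_i+h_i]$. Let $B_c=B(I-\Delta_cD)^{-1}$, $C_c=(I-D\Delta_c)^{-1}C$ and $D_c=D(I-\Delta_cD)^{-1}$. The loop transformation of [1, 11] gives

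$$M(s)=D_c+C_c(sI-A(c))^{-1}B_c,\qquad W(\omega)=F^{1/2}M(\theta+j\omega)F^{1/2},\tag{2}$$

where $F=\operatorname{diag}[h_iI_{r_i}]$. With $\chi(s)=\det(sI-A(c))$ we have the usual identity

$$\det(sI-A(c+\eta))\,\det(I-D_c\Delta_\eta)=\chi(s)\det(I-M(s)\Delta_\eta).\tag{3}$$

We write $M_i$ for the $i$th block column of $M$, $M_{ii}$ for its $i$th diagonal block, and $p_i$ for the $i$th block of a vector $p$. The sign $\lesssim$ hides a factor which may depend on the plant, but not on $\epsilon$, the box or the frequency.

**2.2. Pruning tests.** *Scalings* are Hermitian block-diagonal matrices $\mathcal D\succ0$ and $\mathcal G$ with blocks of sizes $r_i$. Our tests check that $\alpha(A(c))<\theta$ and that, for $\omega\ge0$,

$$W^H\mathcal DW-\mathcal D+j(\mathcal GW-W^H\mathcal G)\prec0.\tag{4}$$

**Lemma 1.** (Compare [7, 8].) *Suppose (4) holds at $\omega$. Let $X_1,\dots,X_m$ be Hermitian matrices of equal size and of norm at most one. Then the equations $q=(W(\omega)\otimes I)p$ and $p_i=(I\otimes X_i)q_i$ imply $p=0$.*

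*Proof.* Tensor the left side of (4) with $I$ and evaluate it at $p$. The terms with $\mathcal G$ cancel, and $\sum_iq_i^H(\mathcal D_i\otimes(I-X_i^2))q_i\ge0$ remains. □

For scalar $X_i$, Lemma 1 and (3) show that no eigenvalue reaches the line $\operatorname{Re}s=\theta$ within the box. So pruning by (4) is valid.

**Definition 1.** A frequency is *certified* for $\mathbf\Delta$ if (4) holds there for some scalings and some box $\mathbf\Delta'\supseteq\mathbf\Delta$. A band, that is, an interval of frequencies, is certified *with degree $d$* if one box $\mathbf\Delta'$ and one pair of polynomials $\mathcal D(\omega),\mathcal G(\omega)$ of degree at most $d$ serve throughout it. A *scaling test* prunes only if every $\omega\ge0$ is certified. It has *type $(d,K)$* if it prunes only if $[0,\infty)$ is covered by at most $K$ bands, each certified with degree $d$. □

The larger box $\mathbf\Delta'$ accounts for inherited bands. In [11] these may stem from an earlier level, but the level never changes in our examples. Bands and scalings may depend arbitrarily on the box and on $\epsilon$.

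The small gain test $\mathscr P_{\widetilde\mu}$ of [11] asks for $\sup_\omega\|W(\omega)\|<1$. The test $\mathscr P_{\widehat\mu}$, as defined in [11, (19)–(20)], asks for constant scalings satisfying the non-strict form of (4), with the term $-\mathcal D$ replaced by $-\beta^2\mathcal D$ for some $0\le\beta<1$. Both have type $(0,1)$.

For the third test, realize $W(\omega)=\widetilde D+\widetilde C(j\omega I-\widehat A)^{-1}\widetilde B$ according to (2), with $\widehat A=A(c)-\theta I$. Put $\Lambda(\omega)=[\,j\omega I-\widehat A\;\;-\widetilde B\,]$ and $\operatorname{He}X=X+X^H$. For scalings $(Z_l,Y_l)$, let $\Theta_l$ be the matrix of the form

$$(x,p)\mapsto q^HZ_lq-p^HZ_lp+j(p^HY_lq-q^HY_lp),\qquad q=\widetilde Cx+\widetilde Dp.$$

Given $\omega_0>0$, the test $\mathscr P_{\rm LMI}$ looks for four such pairs and matrices $L,L'$ with

$$\begin{aligned}\Theta_1+\operatorname{He}(L\Lambda(0))&\prec0,&\Theta_2+\operatorname{He}(L\Lambda(\omega_0))&\prec0,\\ \Theta_3+\operatorname{He}(L'[\,jI\;\;0\,])&\prec0,&\Theta_4+\omega_0^{-1}\operatorname{He}(L'\Lambda(\omega_0))&\prec0.\end{aligned}\tag{5}$$

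This test has type $(1,2)$. To see this, combine the first row with weights $\omega_0-\omega$ and $\omega$ when $\omega\le\omega_0$. Combine the second row with weights $\omega-\omega_0$ and $\omega_0$ when $\omega\ge\omega_0$. Restricting to $\ker\Lambda(\omega)$ gives (4) with affine scalings.

**2.3. Counting boxes.**

**Definition 2.** For given $n,m$, a test has *exponent* $\nu$ if both of the following hold as $\epsilon\to0$.

1. On every plant, if initially $\underline\alpha\ge\alpha^*-\epsilon/2$, longest-edge bisection evaluates $O(\epsilon^{-m\nu})$ boxes.
2. On some plant, even with $\underline\alpha=\alpha^*$, every cover of $[-1,1]^m$ by pruned boxes has $\Omega(\epsilon^{-m\nu})$ members. □

**Lemma 2.** *If every pruned box has $\prod_ih_i\le v$, at least $1/v$ boxes are needed. If every box with $\max_ih_i\le h$ is pruned, where $h\le1$, longest-edge bisection evaluates at most $2(2/h)^m$ boxes.*

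*Proof.* The first claim follows by comparing volumes. In the second, the tree has depth at most $m\lceil\log_2(1/h)\rceil$. □

**Remark 1.** The required incumbent is cheap by comparison. Take a rightmost eigenvalue at a maximizer $\delta^*$. The mean of the eigenvalues bifurcating from it is analytic in $\delta$, so $\alpha^*-\alpha(A(\delta))\lesssim|\delta-\delta^*|$ near $\delta^*$. A grid of $O(\epsilon^{-m})$ points therefore contains an $\epsilon/2$-optimal one.

## 3. Estimates for the shifted loop

For all upper estimates we shift $A$ so that $\alpha^*=0$, and take $\epsilon\le1$. Then $\epsilon/2\le\theta\le\epsilon$, and $\alpha(A(c))<\theta$ holds automatically. Put $R=1+\max_c\|A(c)\|$. The function $M(s)$ is bounded for $|s|\ge R$, uniformly in $c$.

**Lemma 3.** *For $c\in[-1,1]^m$ and $s=\theta+j\omega$ the following hold.*

(i) *$|\chi(s)|\ge|s|^l\theta^{n-l}$ for $0\le l\le\lceil n/2\rceil$.*

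(ii) *The entries and the $2\times2$ minors of $M(s)$ have modulus $\lesssim1+1/|\chi(s)|\lesssim\theta^{-n}$.*

(iii) *$|\operatorname{tr}M_{ii}(s)|\lesssim\theta^{-2}$.*

*Proof.* (i) By symmetry let $\omega\ge0$. Every eigenvalue $\lambda$ of $A(c)$ satisfies $|s-\lambda|\ge\theta$. As $A(c)$ is real, at least $\lceil n/2\rceil$ eigenvalues have $\operatorname{Im}\lambda\le0$, and those satisfy $|s-\lambda|\ge|s|$.

(ii) For index sets $\mathcal I,\mathcal J$ of equal size, the Schur complement formula gives

$$\chi(s)\det M_{\mathcal I\mathcal J}(s)=\det\begin{bmatrix}sI-A(c)&(B_c)_{\cdot\mathcal J}\\-(C_c)_{\mathcal I\cdot}&(D_c)_{\mathcal I\mathcal J}\end{bmatrix}.$$

This is bounded for $|s|\le R$, and $M$ itself is bounded elsewhere. Now use (i) with $l=0$.

(iii) Let $u(w)$ be the value of $\alpha(A(\delta))$ when $\delta_i=(w+w^{-1})/2$ and $\delta_l=c_l$ for $l\ne i$. By compactness there is $\rho>1$ such that $A(\delta)$ is well defined and bounded for $1\le|w|\le\rho$, uniformly in $c$.

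By Vesentini's theorem [12], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $\exp A(\delta)$, this shows that $u$ is subharmonic. It is continuous, and $u\le0$ for $|w|=1$. The maximum principle gives $u(w)\le\kappa\log|w|$ on the annulus, with $\kappa>0$ independent of $c$.

Given $\eta\in\mathbb C$, choose $|w|\ge1$ with $(w+w^{-1})/2=c_i+\eta$. Both roots of $w^2-2c_iw+1$ lie on the unit circle, so

$$(|w|-1)^2\le|w^2-2c_iw+1|=2|\eta||w|,\qquad \log|w|\le\frac{|w|-1}{\sqrt{|w|}}\le\sqrt{2|\eta|}.$$

Suppose $\sqrt{2|\eta|}<\min\{\log\rho,\theta/\kappa\}$. Then $s$ is not an eigenvalue of $A(c+\eta e_i)$, and (3) gives $\det(I-\eta M_{ii}(s))\ne0$. Hence all eigenvalues of $M_{ii}(s)$ have modulus $\lesssim\theta^{-2}$. □

Although $M$ may have size $\theta^{-n}$, its $2\times2$ minors obey the same bound, and its block traces a much smaller one. The next lemma turns this into an estimate on signals.

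**Lemma 4.** *Let $W$ be any matrix of size $r=\sum_ir_i$. Let $\tau=\max_i|\operatorname{tr}W_{ii}|$, and let $\sigma$ be $r^2$ times the largest modulus of a $2\times2$ minor of $W$. If $q=Wp$, then*

$$|W_iq_i|\le\tau|q|+\sigma|p|.\tag{6}$$

*Proof.* Denote the scalar entries of $W$ by $w_{kl}$, and let $l$ run over the indices of block $i$. Component $k$ of $W_iq_i-(\operatorname{tr}W_{ii})q$ equals

$$\sum_t\sum_l(w_{kl}w_{lt}-w_{ll}w_{kt})\,p(t),$$

where $p(t)$ is the $t$th scalar entry of $p$. Each bracket is zero or, up to sign, a $2\times2$ minor. □

## 4. Scalings of bounded degree

**4.1. A Taylor scaling.** The matrix $N=\chi M$ is a polynomial whose coefficients are bounded uniformly in $c$. For $k\ge1$, let $T(\omega)$ consist of the terms of $N(\theta+j\omega)$ of degree less than $k$ in $\omega$. Define scalings of degree $2k-2$ by

$$\mathcal D_i(\omega)=T_i(\omega)^HT_i(\omega)+\epsilon^{2k}(1+\omega^2)^{k-1}I,\qquad\mathcal G=0.\tag{7}$$

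**Proposition 1.** *Let $n\ge\max\{4,4k-1\}$. There is $\kappa>0$, depending on the plant and on $k$, such that $W^H\mathcal DW\preceq\frac14\mathcal D$ at all frequencies whenever $\max_ih_i\le\kappa\epsilon^{n-k}$.*

*Proof.* Write $\|p\|_{\mathcal D}^2=p^H\mathcal Dp$. Since $F$ is scalar on each block, the induced norms satisfy $\|W\|_{\mathcal D}\le\max_ih_i\,\|M\|_{\mathcal D}$. So it suffices to show that $q=Mp$ implies $\|q\|_{\mathcal D}\lesssim\theta^{k-n}\|p\|_{\mathcal D}$.

For $|s|\ge R$ this holds because $M$ is bounded and $\mathcal D^{1/2}$ has condition number $\lesssim\theta^{-k}$.

For $|s|\le R$ we have $\|N-T\|\lesssim|s|^k$. Moreover, (7) gives $|Tp|\le\sqrt m\,\|p\|_{\mathcal D}$ and $|p|\le\theta^{-k}\|p\|_{\mathcal D}$. As $|s|\ge\theta$, it follows that

$$|\chi|\,|q|=|Np|\lesssim|s|^k\theta^{-k}\|p\|_{\mathcal D}.$$

Apply Lemma 4 to $M$, multiply by $|\chi|$ and use Lemma 3. This yields $|N_iq_i|\lesssim\theta^{-2}|\chi||q|+|p|$. Since $\epsilon\le2|s|$, we obtain

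$$\|q\|_{\mathcal D}\lesssim\theta^{-2}|\chi||q|+|p|+|s|^k|q|\lesssim\Big(\theta^{-k-2}+\frac{|s|^{2k}}{\theta^k|\chi|}\Big)\|p\|_{\mathcal D}.$$

The hypothesis implies $n\ge2k+2$ and $2k\le\lceil n/2\rceil$. With Lemma 3(i), both terms in the bracket are therefore at most $\theta^{k-n}$. □

**4.2. A nilpotent plant.** Let $E_{kl}=e_ke_l^T$, and let $J=\sum_{l<n}E_{l,l+1}$. For $2\le2k<n$ define the plant $\Sigma_k$ by

$$A(\delta)=J+(\delta_1+\dots+\delta_m)B_0C_0,\qquad B_0=[\,e_{n-k}\;\;-e_n\,],\quad C_0=[\,e_1\;\;e_{k+1}\,]^T.\tag{8}$$

Here $D=0$, every block of $B$ is $B_0$, and every block of $C$ is $C_0$. Thus $r_i=2$.

The entry $(i,l)$ of $(sI-J)^{-1}$ is $s^{i-l-1}$ for $l\ge i$. Therefore

$$M_0(s):=C_0(sI-J)^{-1}B_0=s^{-n}\begin{bmatrix}1\\s^k\end{bmatrix}\begin{bmatrix}s^k&-1\end{bmatrix},\qquad M_0^2=0.\tag{9}$$

Consequently $\det(sI-A(\delta))=s^n$ for all $\delta$. So $\underline\alpha=\alpha^*=0$ and $\theta=\epsilon$ throughout any run. At every center $c$, each $2\times2$ block of $M$ equals $M_0(I-\sum_ic_iM_0)^{-1}=M_0$.

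We rescale frequency by $\omega=\epsilon t$ and put

$$z=1+jt,\qquad a=(1,z^k)^T,\qquad b=(z^k,-1)^T,\qquad g=(0,-1)^T.$$

Note that $b^Ta=0$ and $b^Tg=1$.

**Lemma 5.** *Fix $d$ and $t_0$, and let $\mathcal I\subseteq[0,t_0]$ be a nondegenerate interval. Suppose that, for a box of $\Sigma_k$, (4) holds on $\epsilon\mathcal I$ with scalings of degree at most $d$. Suppose $\gamma:=h_i\epsilon^{k-n}\ge1$ for some $i$. Then there are Hermitian $2\times2$ polynomials $P(t),Q(t)$ of degree at most $d$, the largest of whose coefficients has norm one, such that on $\mathcal I$*

$$P\succeq0,\qquad a^HPa\le\frac\kappa\gamma,\qquad|a^HQa|\le\frac\kappa\gamma,\qquad\operatorname{Im}(\bar z^{\,n}g^HQa)\ge-\frac\kappa\gamma.\tag{10}$$

*The constant $\kappa$ depends only on $n,k,d,t_0$.*

*Proof.* Take the $i$th diagonal block of (4) and drop the positive semidefinite terms containing $\mathcal D_l$, $l\ne i$. What remains is (4) for the triple $(h_iM_0,\mathcal D_i,\mathcal G_i)$.

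With $S=\operatorname{diag}[1,\epsilon^k]$ we have $S^{-1}h_iM_0(\epsilon z)S=\gamma z^{-n}ab^T$. Hence (4) holds for $(\gamma z^{-n}ab^T,P,Q)$, where $P=S\mathcal D_iS$ and $Q=S\mathcal G_iS$. Normalize $P$ and $Q$ by a common positive factor.

For $\xi\in\mathbb C$, the matrix $\gamma z^{-n}ab^T$ maps $p=\xi a+z^ng$ to $\gamma a$. Evaluating (4) at $p$ gives

$$\gamma^2a^HPa+2\gamma(\operatorname{Im}\xi)\,a^HQa-2\gamma\operatorname{Im}(\bar z^{\,n}g^HQa)\le p^HPp\le2|\xi|^2a^HPa+2|z|^{2n}g^HPg.$$

The quantities $z,a,P,Q$ are bounded on $[0,t_0]$. The choice $\xi=0$ gives the second and fourth inequalities in (10). The choices $\xi=\pm j\gamma$ then give $2\gamma^2|a^HQa|\le\gamma^2a^HPa+O(\gamma)=O(\gamma)$. □

**4.3. Few bands.** The lower bound rests on the fact that a polynomial of low degree cannot follow the winding of $z^n$.

**Theorem 1.** *Let $m\ge1$, $n\ge4$ and $n>2K(d+1)$, and put $k=\lfloor d/2\rfloor+1$. Every test of type $(d,K)$ needs $\Omega(\epsilon^{-m(n-k)})$ boxes on $\Sigma_k$. The test of type $(d,1)$ which uses (7) has exponent $n-k$.*

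*Proof.* 1) We have $2k-2\le d<2k<n$ and $n\ge4k-1$. The upper estimate follows from Proposition 1 and Lemma 2. For the lower one it suffices, by Lemma 2, to show that $h_i\epsilon^{k-n}$ is bounded over all $\epsilon$, all $i$ and all pruned boxes.

2) Choose $t_0$ with $\phi_0:=n\arctan(t_0)/K>(d+1)\pi$. For each pruned box, one of its bands meets $[0,\epsilon t_0]$ in an interval $\epsilon\mathcal I$ such that $\arg z^n$ increases by at least $\phi_0$ across $\mathcal I$. That band is certified on a box whose half-widths are at least as large.

If the claim fails, Lemma 5 therefore applies along a sequence with $\gamma\to\infty$. Pass to a subsequence along which the endpoints and the coefficients converge. We obtain $(P,Q)\ne(0,0)$ and an interval $\mathcal I$, still with increase at least $\phi_0$, on which

$$P\succeq0,\qquad a^HPa=a^HQa=0,\qquad\operatorname{Im}(\bar z^{\,n}\lambda)\ge0,\quad\text{where }\lambda:=g^HQa.$$

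The equalities are polynomial identities, so they hold for all real $t$.

3) A Hermitian polynomial $H$ of degree less than $2k$ with $Ha\equiv0$ vanishes. Indeed, $H_{21}=-H_{22}z^k$ and $H_{11}=-H_{12}z^k=H_{22}(1+t^2)^k$, which forces $H_{22}=0$ and then $H=0$.

Since $P\succeq0$ and $a^HPa=0$ on $\mathcal I$, we have $Pa\equiv0$, hence $P=0$. Thus $Q\ne0$, and so $Qa\not\equiv0$. From $a^HQa=0$ we get $Qa=\lambda\,(\bar z^k,-1)^T$. Therefore $\lambda\not\equiv0$, and the first component shows $\deg\lambda\le d$.

4) Write $\lambda=\lambda_0\lambda_1$, where $\lambda_0$ is a real polynomial of degree $d_0$ and $\lambda_1$ has no real zeros. Each linear factor of $\lambda_1$ changes its argument by less than $\pi$ across $\mathcal I$. So a continuous argument $\varphi$ of $\bar z^{\,n}\lambda_1$ drops by more than $(d+1)\pi-(d-d_0)\pi=(d_0+1)\pi$.

Hence $\sin\varphi$ has strictly alternating signs at $d_0+2$ successive points of $\mathcal I$. By continuity these can be taken away from the zeros of $\lambda_0$. Since $\lambda_0\sin\varphi\ge0$, the polynomial $\lambda_0$ changes sign at least $d_0+1$ times, a contradiction. □

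**Corollary 1.** *Let $m\ge1$. For $n\ge4$, the test $\mathscr P_{\widetilde\mu}$ has exponent $n$, with or without sweep, and $\mathscr P_{\widehat\mu}$ has exponent $n-1$. For $n\ge9$, the test $\mathscr P_{\rm LMI}$ has exponent $n-1$, however $\omega_0$ is chosen.*

*Proof.* Lemma 3(ii) gives $\|W\|\lesssim\epsilon^{-n}\max_ih_i$. On $\Sigma_1$, (9) gives $\|W(0)\|\ge\epsilon^{-n}\max_ih_i$, and the frequency $0$ must be certified for the box or an ancestor. Lemma 2 now settles $\mathscr P_{\widetilde\mu}$.

The other lower bounds are Theorem 1 with $(d,K)=(0,1)$ and $(1,2)$. Proposition 1 with $k=1$ provides a real constant scaling $\mathcal D$, which proves the upper estimate for $\mathscr P_{\widehat\mu}$.

It remains to see that this $\mathcal D$ makes (5) feasible. Let $\Theta$ belong to the pair $(\mathcal D,0)$. By the bounded real lemma [13] there is a symmetric $X$ with

$$\Theta+\operatorname{He}\Big(\begin{bmatrix}X\\0\end{bmatrix}[\,\widehat A\;\;\widetilde B\,]\Big)\prec0.$$

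In particular, the lower right block of $\Theta$ is negative definite. Take

$$\Theta_1=\Theta_2=\Theta_4=\Theta,\qquad\Theta_3=\kappa'\Theta,\qquad L=\begin{bmatrix}-X\\0\end{bmatrix},\qquad L'=\begin{bmatrix}-\omega_0X+j\kappa I\\0\end{bmatrix}.$$

The first two inequalities of (5) hold, and so does the fourth for small $\kappa>0$. The third reads $\kappa'\Theta-\operatorname{diag}[2\kappa I,0]\prec0$, which holds for sufficiently small $\kappa'>0$. □

## 5. Frequency sweep

The sweep accumulates bands along each branch of the tree, so the winding argument no longer applies. A larger $k$ gives a bound for any number of bands.

**Theorem 2.** *Let $m\ge1$, $n>4d+4$ and $k=2d+2$. Suppose that, for a box of $\Sigma_k$, $[0,\infty)$ is covered by $K$ bands, each certified with degree $d$. Then*

$$h_i\le\kappa\,K^{5d+4}\,\epsilon^{\,n-2d-2},\qquad i=1,\dots,m,$$

*where $\kappa$ depends only on $n$ and $d$.*

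*Proof.* 1) We claim that the linear map

$$H\mapsto a^HHa=H_{11}+H_{12}z^k+H_{21}\bar z^k+H_{22}z^k\bar z^k$$

is injective on complex $2\times2$ polynomials in $t$ of degree at most $d$. Suppose $a^HHa\equiv0$. Since $2k>k+d$, comparing degrees gives $H_{22}=0$. Differentiating $d+1$ times gives

$$(H_{12}z^k)^{(d+1)}=-(H_{21}\bar z^k)^{(d+1)}.$$

This polynomial has degree at most $2d+1$ and is divisible by the coprime polynomials $z^{d+1}$ and $\bar z^{d+1}$. So it vanishes. Then $H_{12}z^k$ and $H_{21}\bar z^k$ have degree at most $d<k$, which forces $H_{12}=H_{21}=0$. Finally $H_{11}=0$.

2) One of the bands contains an interval $\epsilon\mathcal I$ with $\mathcal I\subseteq[0,1]$ of length at least $1/K$. It suffices to bound $\gamma=h_i\epsilon^{k-n}$ for the box on which this band is certified, and we may assume $\gamma\ge1$.

Take $P,Q$ from Lemma 5. The polynomial $f=a^H(P+jQ)a$ has degree at most $2k+d=5d+4$ and is $O(1/\gamma)$ on $\mathcal I$. Lagrange interpolation at equally spaced points of $\mathcal I$ shows that its coefficients are $O(K^{5d+4}/\gamma)$. By 1) and the normalization of $(P,Q)$, its largest coefficient is bounded away from zero. Hence $\gamma=O(K^{5d+4})$. □

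**Corollary 2.** *Let $n>4d+4$. Suppose that branching halves an arbitrary edge, and that each evaluation adds a bounded number of bands certified with degree $d$, which all descendants inherit. Then the number of boxes needed on $\Sigma_{2d+2}$ is*

$$\Omega\big(\epsilon^{-m(n-2d-2)}\big/\log^{m(5d+4)}(1/\epsilon)\big).$$

*Proof.* A leaf of depth $l$ has $\prod_ih_i=2^{-l}$ and uses $O(l+1)$ bands. If $l\ge mn\log_2(1/\epsilon)$, then $\prod_ih_i\le\epsilon^{mn}$. Otherwise Theorem 2 applies with $K=O(\log(1/\epsilon))$. Now use Lemma 2. □

The sweeps of [11, sections 6 and 7], including the mixed approach, use $d\le1$. For $n\ge9$ they therefore need $\Omega(\epsilon^{-m(n-4)}/\log^{9m}(1/\epsilon))$ boxes on $\Sigma_4$.

## 6. Unrestricted scalings

**6.1. A test in closed form.** Define

$$\mathcal D_i(\omega)=I+2m\,W_i(\omega)^HW_i(\omega),\qquad\mathcal G=0.\tag{11}$$

Let $\mathscr P_\star$ prune a box if $\alpha(A(c))<\theta$ and (4) holds with these scalings for all $\omega\in[0,\infty]$.

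**Theorem 3.** *Let $n\ge4$ and $m\ge1$. On every plant, if initially $\underline\alpha\ge\alpha^*-\epsilon/2$, longest-edge bisection with $\mathscr P_\star$ evaluates $O(\epsilon^{-mn/2})$ boxes.*

*Proof.* Let $h=\max_ih_i$. By Lemma 3, the constants of Lemma 4 for $W(\omega)$ satisfy $\tau\lesssim h\epsilon^{-2}$ and $\sigma\lesssim h^2\epsilon^{-n}$. Since $n\ge4$, there is $\kappa>0$ such that $h\le\kappa\epsilon^{n/2}$ implies $\tau,\sigma\le1/(4m)$ at all frequencies.

Let $q=Wp=\sum_iW_ip_i$. The Cauchy–Schwarz inequality gives

$$p^H\mathcal Dp=|p|^2+2m\sum_i|W_ip_i|^2\ge|p|^2+2|q|^2.$$

On the other hand, (6) gives

$$q^H\mathcal Dq\le|q|^2+4m^2(\tau^2|q|^2+\sigma^2|p|^2)\le\tfrac54|q|^2+\tfrac14|p|^2.$$

Thus $W^H\mathcal DW\preceq\frac58\mathcal D$, and by continuity this also holds at $\omega=\infty$. The box is pruned, and Lemma 2 applies. □

**Remark 2.** The signals $q$, $W_iq_i$ and $W_ip_i$ are outputs of one stable system of order $(2m+1)n$ with input $p$. So $\mathscr P_\star$ is a frequency domain inequality without decision variables. It can be decided by checking $\omega=\infty$ and testing one Hamiltonian matrix for imaginary eigenvalues [13, Chapter 13].

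**Remark 3.** Multiplying (11) by $|\chi|^2$ shows that $\mathscr P_\star$ has type $(2n,1)$. By Theorem 2, the exponent $n/2$ is out of reach if $d<n/4-1$ and $K=\epsilon^{-o(1)}$. With that many bands, degree of order $n$ is thus necessary and sufficient.

**6.2. A commutator obstruction.** By Lemma 1, scalings cannot distinguish real parameters from Hermitian matrices. We construct a plant whose eigenvalues depend only on a commutator. For $n\ge6$ put

$$U=E_{21}-E_{32}-E_{n-1,n-2}+E_{n,n-1},\qquad V=E_{n3}-E_{n-2,1}.$$

**Lemma 6.** *Let $X,Y$ be square matrices of equal size. Then $s$ is an eigenvalue of $J\otimes I+U\otimes X+V\otimes Y$ if and only if $s^n$ is an eigenvalue of $XY-YX$.*

*Proof.* Write the eigenvalue equation for $x=(x_1,\dots,x_n)$, and put $v=x_1$. Its first $n-1$ block rows are equivalent to

$$x_2=sv,\qquad x_3=(s^2I-X)v,\qquad x_l=s^{l-1}v\quad(4\le l\le n-2),$$

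$$x_{n-1}=(s^{n-2}I+Y)v,\qquad x_n=(s^{n-1}I+sY+s^{n-3}X)v.$$

The last row is $Xx_{n-1}+Yx_3=sx_n$. After substitution it becomes $(XY-YX)v=s^nv$. □

Define the plant $\Sigma_\star$ by

$$A(\delta)=J+\sum_{i=1}^m\delta_iA_i,\qquad A_i=U+i\,V,\tag{12}$$

with $D=0$ and any real factorizations $A_i=B_iC_i$. Here $i$ is the integer index. Each $A_i$ has rank four, so $r_i=4$ is possible. By Lemma 6 with scalar $X,Y$, every $A(\delta)$ is nilpotent. Hence $\underline\alpha=\alpha^*=0$ and $\theta=\epsilon$.

**Theorem 4.** *Let $n\ge6$, $m\ge2$ and $\epsilon>0$. On $\Sigma_\star$, every scaling test needs at least $\epsilon^{-mn/2}$ boxes, for every branching rule. Consequently $\mathscr P_\star$ has exponent $n/2$, the smallest possible for a scaling test.*

*Proof.* 1) Let $\omega=\epsilon\tan\frac\pi{2n}$ and $s=\epsilon+j\omega$. Since $\cos^n\frac\pi{2n}\ge1-\frac{\pi^2}{8n}\ge\frac12$, we have $s^n=j\beta$ with $0<\beta\le2\epsilon^n$. We show that if (4) holds for a box at this one frequency, then

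$$h_ih_l<\epsilon^n\qquad\text{for all }i<l.\tag{13}$$

2) Suppose $h_ih_l\ge\epsilon^n$ for some $i<l$. Then $t=\beta/(2(l-i)h_ih_l)$ lies in $(0,1]$. Take the Hermitian contractions

$$X_i=t\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X_l=\begin{bmatrix}0&-j\\j&0\end{bmatrix},\qquad X_k=0\quad(k\ne i,l).$$

Put $X=\sum_k(c_kI+h_kX_k)$ and $Y=\sum_kk\,(c_kI+h_kX_k)$. Then

$$XY-YX=(l-i)h_ih_l(X_iX_l-X_lX_i)=j\beta\operatorname{diag}[1,-1].$$

By Lemma 6 there is $x\ne0$ with

$$\big((sI-A(c))\otimes I\big)x=\sum_kh_k(A_k\otimes X_k)x.$$

3) Set $q_k=\sqrt{h_k}\,(C_k\otimes I)x$ and $p_k=(I\otimes X_k)q_k$. The right side above equals $(BF^{1/2}\otimes I)p$. As $sI-A(c)$ is invertible, we get $p\ne0$ and $q=(W(\omega)\otimes I)p$. This contradicts Lemma 1 and proves (13).

4) Condition (13) passes to subboxes, so every pruned box satisfies it. Multiplying over all pairs gives $\prod_ih_i<\epsilon^{mn/2}$. Lemma 2 and Theorem 3 complete the proof. □

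**Remark 4.** Replacing $J$ by $J-I$ makes all our examples robustly stable with $\alpha^*=-1$ and leaves the counts unchanged. For $n=6$, $m=2$ and the relative tolerance $0.01$ commonly used in [11], Theorem 4 then requires at least $10^{12}$ boxes.

**Remark 5.** The hypothesis $m\ge2$ is needed, since frequency-wise $(D,G)$-scaling is exact for a single repeated real parameter [7].

## 7. Conclusion

For $n\ge6$ and $m\ge2$, the best worst-case number of boxes obtainable with $(D,G)$-scalings is $\Theta(\epsilon^{-mn/2})$. It is attained by the closed formula (11), while for $n\ge9$ the three tests of [11] have exponents $n$, $n-1$ and $n-1$.

These are worst-case statements. The examples have a defective eigenvalue throughout the parameter range, and we have not tested $\mathscr P_\star$ numerically. The lower bounds concern scalings applied to the stated LFTs on axis-parallel boxes, and do not cover other kinds of stability certificates. For the sweep with constant or affine scalings we have proved a lower bound only, and its exact exponent remains open.
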